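# A Short Proof of Consistency for the Smooth LASSO Estimator in the Function-on-Function Linear Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centofanti, Fontana, Lepore and Vantini showed that their S-LASSO estimator converges to the coefficient function, in the supremum norm, at the rate $(M_1M_2/n)^{1/2}$, where $M_1$ and $M_2$ are the numbers of interior knots. This note derives that theorem from Pythagoras' theorem and one second moment. The penalty is evaluated at a single spline and is never expanded or differentiated. The proof needs fewer assumptions than the original statement, and it keeps the smallest design eigenvalue explicit. This matters because that eigenvalue, originally assumed to be bounded below, is shown to tend to zero. The same second moment gives sign consistency of the computed estimator off the boundary of the null region, without Gaussian errors or a union bound.

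## 1. Introduction

In Function-on-Function (FoF) linear regression, a random curve is predicted from the whole trajectory of another one. The data are independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair $(X,Y)$, with

$$
Y_i(t)=\int_{\mathcal S}X_i(s)\beta(s,t)\,ds+\varepsilon_i(t),\qquad t\in\mathcal T, \tag{1}
$$

where $\mathcal S$ and $\mathcal T$ are compact intervals. The errors are centred random elements of $L^2(\mathcal T)$, independent of the predictors. The norm of their covariance operator is denoted by $\sigma^2<\infty$. The target is the *coefficient function* $\beta$, and the set $\{\beta=0\}$ is its *null region*.

Spline estimators with roughness penalties are treated by Ramsay and Silverman (2005) and, for scalar responses, by Cardot et al. (2003). Estimators that can vanish on part of the domain were developed for scalar responses by James et al. (2009), Zhou et al. (2013) and Lin et al. (2017). For model (1), Centofanti et al. (2022), hereinafter CFLV, introduced the S-LASSO estimator, which adds an $L^1$ penalty to two roughness penalties. Bernardi et al. (2021) use an overlapping group penalty instead.

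The main theorem of CFLV, their Theorem 2, gives existence, uniqueness and a uniform rate of convergence. It is accompanied by an approximation of the penalty (Theorem 1) and a sign consistency result (Theorem 3). Their conditions are modelled on those of Fan and Peng (2004) and Jia and Yu (2010). Fan and Peng expand the criterion on a small sphere and show that its quadratic part dominates the score and the increment of the penalty. Jia and Yu combine optimality conditions with bounds on Gaussian maxima. The supplement containing the proofs of CFLV was not available to me, so comparisons of method refer to these two arguments. I know of no later proof.

The proof given here rests on one observation. Let $\tilde\beta$ be a spline close to $\beta$, and let $e$ be the projection of its residual onto the space of fitted values. For any non-negative penalty $P$, the fitted values of the estimator lie within $2\|e\|+P(\tilde\beta)^{1/2}$ of those of $\tilde\beta$. Both terms are at most of order $(M_1M_2)^{1/2}$, and the theorem follows. There is no localization, no estimate of penalty increments and no use of Theorem 1.

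The ingredients are classical. Comparing the criterion at two points is the *basic inequality* of penalized least squares (Bühlmann and van de Geer, 2011); see Bellec and Tsybakov (2016) for general convex penalties. The resulting noise, approximation and penalty terms are familiar for penalized splines (Huang and Su, 2021). The sign argument uses the primal–dual witness construction (Wainwright, 2009; Jia and Yu, 2010). The contribution of this note is to reduce the probabilistic part of both consistency results to the second moment of $\|e\|$.

Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. Theorems and conditions are numbered as in CFLV. The proofs are in the Supplementary Material below, where A.2 contains the main one.

## 2. Methodology

Section 2.1 collects the facts about splines that are needed, and Section 2.2 recalls the estimator. Throughout, $\|\cdot\|$ is an $L^2$ norm and $|\cdot|_2$ is the Euclidean norm. The letter $C$ denotes constants that do not depend on $n$, $M_1$ or $M_2$.

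### 2.1 The spline space

Let $\Omega=\mathcal S\times\mathcal T$. Let $\mathbb S$ be the space of tensor product splines on $\Omega$ of fixed orders $k_1,k_2$, with $M_1,M_2$ equally spaced interior knots. Its dimension is

$$N=(M_1+k_1)(M_2+k_2)\asymp M_1M_2 .$$

Write $\psi_1,\dots,\psi_N$ for its B-spline basis, and $f_a=\sum_j a_j\psi_j$ for $a\in\mathbb R^N$. The knots divide $\Omega$ into open rectangles, called *cells*. A B-spline is *active* on a cell if it does not vanish identically there.

The following facts are textbook material (de Boor, 2001; Schumaker, 2007). Supplementary Material B recalls why (S2)–(S4) hold.

- **(S1)** The $\psi_j$ are non-negative and sum to one, so $\|f_a\|_\infty\le|a|_2$. The integral $w_j=\int_\Omega\psi_j$ is the area of the support of $\psi_j$ divided by $k_1k_2$, so $w_j\asymp1/N$.
- **(S2)** For $f\in\mathbb S$, on every cell, $|\partial_s^mf|\le CM_1^m\|f\|_\infty$ and $|\partial_t^mf|\le CM_2^m\|f\|_\infty$.
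- **(S3)** If $\beta$ has Hölder smoothness $p\le\min(k_1,k_2)-1$, there is $\tilde\beta\in\mathbb S$ with $\|\beta-\tilde\beta\|_\infty\le C(M_1^{-p}+M_2^{-p})$.
- **(S4)** If $\psi_j$ is active on a cell $Q$, then $|a_j|\le C\sup_Q|f_a|$.

### 2.2 The S-LASSO estimator

Let $\mathcal L_s^{m_s}$ and $\mathcal L_t^{m_t}$ be fixed linear differential operators in $s$ and $t$, with bounded coefficients and orders $m_s<k_1$ and $m_t<k_2$. For $\lambda_s,\lambda_t,\lambda_L\ge0$, put

$$
J(\alpha)=\lambda_s\|\mathcal L_s^{m_s}\alpha\|^2+\lambda_t\|\mathcal L_t^{m_t}\alpha\|^2,
\qquad
P(\alpha)=J(\alpha)+\lambda_L\int_\Omega|\alpha| .
$$

Define $T:L^2(\Omega)\to L^2(\mathcal T)^n$ by $(Tf)_i=\int_{\mathcal S}X_i(s)f(s,\cdot)\,ds$. With the $n$ curves stacked, (1) becomes $\mathbf Y=T\beta+\varepsilon$. The S-LASSO estimator is

$$
\hat\beta_{SL}=\operatorname*{argmin}_{\alpha\in\mathbb S}\big\{\|\mathbf Y-T\alpha\|^2+P(\alpha)\big\}. \tag{2}
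$$

Let $G=(\langle T\psi_j,T\psi_l\rangle)_{j,l}$, which is the matrix written $\mathbf W_t\otimes\mathbf X^\top\mathbf X$ by CFLV. Denote the smallest eigenvalue of $G/n$ by

$$\gamma_n=\Lambda_{\min}(G/n).$$

For computation, CFLV replace $\int_\Omega|f_a|$ in (2) by $\sum_jw_j|a_j|$. The resulting estimator is denoted here by $\hat\beta_{app}$, and its coefficient vector by $\hat b$. The replacement is justified by the following result.

**Theorem 1.** *Let $f=f_a\in\mathbb S$, and let $\operatorname{osc}(f)$ be the largest oscillation of $f$ on a cell. Then*

$$0\le\sum_jw_j|a_j|-\int_\Omega|f|\le C\operatorname{osc}(f).$$

*In particular, if $f$ is $L$-Lipschitz, the difference is at most $CL(M_1^{-1}+M_2^{-1})$.*

## 3. Theoretical Properties of the S-LASSO Estimator

The conditions under which CFLV state their main theorem are as follows.

- **C.1** $\|X\|\le c$ almost surely.
- **C.2** The covariance operator of $X$ is injective.
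- **C.3** $\beta$ has continuous partial derivatives up to order $p'$, and those of order $p'$ are Hölder continuous with exponent $\nu\in[0,1]$. Moreover, $p=p'+\nu$ satisfies $3/2<p\le\min(k_1,k_2)-1$.
- **C.4** $M_j=o(n^{1/4})$ and $n=o(M_j^{2p+1})$ for $j=1,2$.
- **C.5** The eigenvalues of $G/n$ lie between two positive constants.
- **C.6** $\lambda_s=o(M_1^{1-2m_s})$ and $\lambda_t=o(M_2^{1-2m_t})$.
- **C.7** $\lambda_L=o(M_1^{-1}M_2^{-1})$.

The next statement dispenses with C.2 and C.5 and relaxes C.7. Its last sentence is the theorem of CFLV.

**Theorem 2.** *Assume C.1, C.3, C.4, C.6 and $\lambda_L=O(M_1M_2)$. Problem (2) has a unique solution whenever $\gamma_n>0$, and*

$$
\gamma_n^{1/2}\,\|\hat\beta_{SL}-\beta\|_\infty=O_p\big(M_1^{1/2}M_2^{1/2}n^{-1/2}\big), \tag{3}
$$

*where the left side is read as zero if $\gamma_n=0$. In particular, under C.1–C.7 the solution exists, is unique, and satisfies*

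$$\|\hat\beta_{SL}-\beta\|_\infty=O_p\big(M_1^{1/2}M_2^{1/2}n^{-1/2}\big).$$

Sign consistency requires more notation. Fix $\tilde\beta=f_b$ as in (S3). Subscript 1 refers to the $q$ non-zero coordinates of $b$, which are listed first, and subscript 2 to the others. Let $R$ be the symmetric matrix with $a^\top Ra=J(f_a)$, and put

$$
A=G+R,\qquad D=\operatorname{diag}(w_j),\qquad z=\operatorname{sign}(b_{(1)}),
$$

$$
\mu=\Lambda_{\min}(G_{11}),\qquad \rho=\min_{j\le q}\big|(A_{11}^{-1}G_{11}b_{(1)})_j\big| .
$$

In the next two conditions, inequalities are required with probability tending to one, and limits are in probability. Requirements on an empty block are void.

- **C.8** For some $\eta>0$, every entry of
$$D_{22}^{-1}\big\{A_{21}A_{11}^{-1}\big(D_{11}z+2\lambda_L^{-1}R_{11}b_{(1)}\big)-2\lambda_L^{-1}R_{21}b_{(1)}\big\}$$
is at most $1-\eta$ in absolute value.
- **C.10′** $\;N\sqrt n/\lambda_L\to0$ and
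$$\frac1\rho\Big\{\sqrt{\frac N\mu}+\frac{\lambda_L\sqrt q}{N\Lambda_{\min}(A_{11})}\Big\}\to0 .$$

C.8 is the irrepresentable condition of CFLV, with their leading factor $\mathbf W_{st,21}^{-1}$ read as $D_{22}^{-1}$. They derive it from the optimality conditions for $\hat\beta_{app}$, so this is the estimator considered next. C.10′ weakens their C.10 by deleting the logarithmic factors (read as at least one), two non-negative terms and a requirement on $\mathbf W_t$. Their C.9, that the errors are Gaussian, is not needed.

**Theorem 3.** *Assume C.1, C.3, C.4, C.6, C.8, C.10′ and $\Pr(\gamma_n>0)\to1$. Then $\Pr\{\operatorname{sign}\hat b=\operatorname{sign}b\}\to1$. Moreover,*

$$\Pr\{\operatorname{sign}\hat\beta_{app}(s,t)=\operatorname{sign}\beta(s,t)\}\to1$$

*at every $(s,t)$ that is not on the boundary, relative to $\Omega$, of the null region.*

**Remark 1.** There is a reason for keeping $\gamma_n$ in (3). By C.1 and (S1), for every $j$,

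$$\gamma_n\le n^{-1}\|T\psi_j\|^2\le c^2\|\psi_j\|^2\le c^2w_j .$$

Averaging over $j$ gives $\gamma_n\le c^2|\Omega|/N$. Hence C.5, with constants independent of $n$, is incompatible with C.1 and C.4. Roche (2019, Section 2) makes a related observation about restricted eigenvalues, and also carries the smallest eigenvalue through her bounds. None of the proofs below uses this incompatibility. If the lower bound in C.5 is allowed to depend on $n$, then (3) gives the corresponding rate.

**Remark 2.** The bound (3) does give uniform consistency in actual models. On $\mathcal S=[0,1]$, let $X=\sum_{l\ge0}\xi_l\phi_l/(1+l)$, where $(\phi_l)$ is the orthonormal cosine basis and the $\xi_l$ are independent symmetric signs. Then C.1 and C.2 hold.

Let $g$ be a spline in $s$ with cosine coefficients $g_l$. Bessel's inequality for $g'$, and equivalence of norms for polynomials on each knot interval, give

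$$\sum_l(1+l)^2g_l^2\le2(\|g\|^2+\|g'\|^2)\le CM_1^2\|g\|^2 .$$

By Cauchy–Schwarz, $E\langle X,g\rangle^2=\sum_l g_l^2/(1+l)^2\ge\|g\|^2/(CM_1^2)$. The operator $n^{-1}\sum_iX_i\otimes X_i$ differs from its mean by $O_p(n^{-1/2})$ in Hilbert–Schmidt norm, and this is $o_p(M_1^{-2})$ by C.4. Take $g=f_a(\cdot,t)$ and integrate over $t$. With probability tending to one, for all $a$,

$$n^{-1}\|Tf_a\|^2\ge\frac{\|f_a\|^2}{CM_1^2}\ge\frac{|a|_2^2}{CM_1^2N}.$$

The last step uses (S4) and equivalence of norms on each cell. Thus (3) yields $\|\hat\beta_{SL}-\beta\|_\infty=O_p(M_1^2M_2n^{-1/2})$. This tends to zero for cubic splines with $p=3$ and $M_1=M_2\asymp n^{3/20}$, a choice allowed by C.4.

**Remark 3.** CFLV state sign consistency at every point, and their notation does not separate $\hat\beta_{SL}$ from $\hat\beta_{app}$. Under their hypotheses, which include C.5, the cases outside Theorem 3 hold formally by Remark 1. I claim no other proof of those cases.

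Once C.5 is dropped, boundary points must be excluded, as they are in Lin et al. (2017). To see this, take $\Omega=[0,1]^2$, the design of Remark 2, Gaussian errors with injective covariance, and $\beta=\tilde\beta=s-1/2$. Let $k_1=k_2=12$, $p=10$, $\lambda_s=\lambda_t=0$ and $\lambda_L=Nn^{3/5}$, with $M_1=M_2=M$ even and of order $n^{1/20}$. Then $q=N$, $\rho\asymp1/M$ and $\mu^{-1}=O_p(M^4/n)$, so C.8 is void and C.10′ holds. By (8) below, $\hat b$ coincides, with probability tending to one, with a vector that is non-degenerate Gaussian given the predictors. Hence $\Pr\{\hat\beta_{app}(1/2,t)=0\}\to0$, although $\beta(1/2,t)=0$.

## 4. Conclusion

Estimation consistency of the S-LASSO estimator depends on three properties of its penalty: it is convex, it is non-negative, and it is $O(M_1M_2)$ at one good approximation of $\beta$. The proof therefore applies to any other penalty with these properties. The predictors enter only through the bound $c$ and the eigenvalue $\gamma_n$. Sign consistency needs no further probabilistic estimate, but it still rests on the strong conditions C.8 and C.10′. Weakening those conditions, and finding optimal rates when $\gamma_n\to0$, are separate questions.

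## Supplementary Material

### A. Proofs

#### A.1 Proof of Theorem 1

Let $x$ lie in a cell $Q$. By (S1) and the triangle inequality,

$$0\le\sum_j|a_j|\psi_j(x)-|f(x)|\le\sum_j|a_j-f(x)|\,\psi_j(x)\le C\operatorname{osc}(f).$$

The last step is (S4) for the spline $f-f(x)$, whose coefficients are $a_j-f(x)$. Integrate over $x$. ∎

#### A.2 Proof of Theorem 2

Cauchy–Schwarz with C.1, and (S1) with the definition of $\gamma_n$, give respectively

$$
\|Tf\|\le c\sqrt n\,\|f\|\quad(f\in L^2(\Omega)),
\qquad
\sqrt{n\gamma_n}\,\|f\|_\infty\le\|Tf\|\quad(f\in\mathbb S). \tag{4}
$$

Take $\tilde\beta$ from (S3) and put $\delta=\|\beta-\tilde\beta\|_\infty$. By C.4, $n\delta^2=o(M_1+M_2)=o(N)$. Let $\Pi$ be the orthogonal projection onto $T\mathbb S$, and put $e=\Pi(\mathbf Y-T\tilde\beta)$.

*The comparison.* By Pythagoras' theorem, the criterion in (2) equals

$$\|e-T(\alpha-\tilde\beta)\|^2+P(\alpha)$$

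plus a term that does not depend on $\alpha$. If $\gamma_n>0$, this function is continuous, strictly convex and coercive on $\mathbb S$, so it has a unique minimizer. Comparing the minimum with the value at $\tilde\beta$, and using $P\ge0$, gives $\|e-T(\hat\beta_{SL}-\tilde\beta)\|^2\le\|e\|^2+P(\tilde\beta)$. By (4) and the triangle inequality,

$$
\sqrt{n\gamma_n}\,\|\hat\beta_{SL}-\tilde\beta\|_\infty\le2\|e\|+P(\tilde\beta)^{1/2}. \tag{5}
$$

*The residual.* We have $e=\Pi\varepsilon+\Pi T(\beta-\tilde\beta)$. Given the predictors, $\Pi\varepsilon$ has at most $N$ coordinates in an orthonormal basis of $T\mathbb S$. Each is centred with variance at most $\sigma^2$, because the $\varepsilon_i$ are independent. Hence

$$
E\|e\|^2\le\sigma^2N+c^2|\Omega|\,n\delta^2=O(N). \tag{6}
$$

*The penalty.* By (S2) and C.6, every $f\in\mathbb S$ satisfies

$$
J(f)\le C\big(\lambda_sM_1^{2m_s}+\lambda_tM_2^{2m_t}\big)\|f\|_\infty^2\le CN\|f\|_\infty^2. \tag{7}
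$$

Since $\|\tilde\beta\|_\infty=O(1)$ and $\lambda_L=O(N)$, it follows that $P(\tilde\beta)=O(N)$.

By Markov's inequality, the right side of (5) is therefore $O_p(\sqrt N)$. Taking $f=1$ in (4) shows that $\gamma_n\le c^2|\Omega|$. So replacing $\tilde\beta$ by $\beta$ on the left side of (5) costs at most $\sqrt{n\gamma_n}\,\delta=o(\sqrt N)$. This proves (3). Finally, C.7 implies $\lambda_L=O(M_1M_2)$ and C.5 bounds $\gamma_n$ below, which gives the last assertion. ∎

#### A.3 Proof of Theorem 3

Keep the notation of A.2, work on the event $\gamma_n>0$, and put $g_j=\langle e,T\psi_j\rangle$. The vector $\hat b$ is the unique minimizer of

$$a^\top Aa-2a^\top(Gb+g)+\lambda_L\sum_jw_j|a_j| .$$

By convexity, a vector $a$ with $a_{(2)}=0$ equals $\hat b$ if

1. $(Gb+g-Aa)_{(1)}=\lambda_LD_{11}z/2$;
2. $\operatorname{sign}a_{(1)}=z$;
3. $|(Gb+g-Aa)_j|\le\lambda_Lw_j/2$ for all $j>q$.

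The first requirement is met by

$$
a_{(1)}=b_{(1)}-d+u-v, \tag{8}
$$

where

$$
d=A_{11}^{-1}R_{11}b_{(1)},\qquad u=A_{11}^{-1}g_{(1)},\qquad v=\tfrac12\lambda_LA_{11}^{-1}D_{11}z .
$$

*The second requirement.* Write $|x|_A=(x^\top Ax)^{1/2}$, padding vectors of length $q$ with zeros. Since $A=G+R$ with $G$ and $R$ positive semidefinite, Cauchy–Schwarz gives

$$
|g^\top x|\le\|e\|\,|x|_A,\qquad|x^\top Rb|\le J(\tilde\beta)^{1/2}|x|_A . \tag{9}
$$

As $|u|_A^2=g^\top u$ and $|d|_A^2=d^\top Rb$, it follows that $|u|_A\le\|e\|$ and $|d|_A\le J(\tilde\beta)^{1/2}$. By (6), (7) and C.10′,

$$
|u|_2+|d|_2=O_p\big(\sqrt{N/\mu}\big)=o_p(\rho),
\qquad
|v|_2\le\frac{C\lambda_L\sqrt q}{N\Lambda_{\min}(A_{11})}=o_p(\rho).
$$

Every entry of $b_{(1)}-d=A_{11}^{-1}G_{11}b_{(1)}$ has absolute value at least $\rho$. Both $a_{(1)}$ and $b_{(1)}$ are within $o_p(\rho)$ of this vector. With probability tending to one they therefore have the same signs, and $\min_{j\le q}|b_j|\ge\rho/2$.

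*The third requirement.* By (8),

$$
(Gb+g-Aa)_{(2)}=\big[A_{21}(d+v)-R_{21}b_{(1)}\big]+\big[g_{(2)}-A_{21}u\big].
$$

By C.8, entry $j$ of the first bracket is at most $(1-\eta)\lambda_Lw_j/2$ in absolute value. Let $\kappa$ be the largest diagonal entry of $A$. By (9) and Cauchy–Schwarz, every entry of the second bracket is at most $\sqrt\kappa\,(\|e\|+|u|_A)\le2\sqrt\kappa\,\|e\|$ in absolute value. By (4), (S1) and (7), and since $N^2=o(n)$ by C.4,

$$\kappa=\max_j\big\{\|T\psi_j\|^2+J(\psi_j)\big\}\le C(n/N+N)=O(n/N).$$

So (6) makes the second bracket $O_p(\sqrt n)$ uniformly in $j$, which is $o_p(\lambda_L\min_jw_j)$ by C.10′. Thus $\hat b=a$ and $\operatorname{sign}\hat b=\operatorname{sign}b$ with probability tending to one.

*From coefficients to points.* Let $x\in\Omega$ lie in the closure of a cell $Q$. Splines in $\mathbb S$ are continuous under C.3, so $\hat\beta_{app}(x)$ is a convex combination of the $\hat b_j$ with $\psi_j$ active on $Q$. For those $j$, (S4) applied to $\tilde\beta-\beta(x)$ gives

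$$|b_j-\beta(x)|\le C\Big(\delta+\sup_Q|\beta-\beta(x)|\Big).$$

If $\beta(x)\ne0$, all these $b_j$ have the sign of $\beta(x)$ for large $n$. If $\beta$ vanishes near $x$, they are $O(\delta)$. Since $\mu\le Cn$, C.10′ gives $\delta=o(\sqrt{N/n})=o_p(\rho)$. Non-zero coefficients have size at least $\rho/2$ with probability tending to one, so these deterministic $b_j$ vanish for large $n$. In both cases, $\operatorname{sign}\hat b=\operatorname{sign}b$ implies $\operatorname{sign}\hat\beta_{app}(x)=\operatorname{sign}\beta(x)$. ∎

### B. The spline facts

Rescale a cell to the unit square. Splines become polynomials of bounded degree, and differentiation is a bounded operator on this finite-dimensional space. This gives (S2). The active B-splines form a basis of the same space. As the knots are equally spaced, only finitely many such bases occur, so equivalence of norms gives (S4).

For (S3), let $h$ be the diameter of a cell, so that $h^p\le C(M_1^{-p}+M_2^{-p})$. Let $\pi_Q\in\mathbb S$ be the Taylor polynomial of $\beta$ of degree $p'$ at the centre of the cell $Q$. Then $|\beta-\pi_Q|\le Ch^p$ within distance $(k_1+k_2)h$ of $Q$. For each $j$, choose a cell $Q_j$ on which $\psi_j$ is active, and let $b_j$ be the $j$th coefficient of $\pi_{Q_j}$.

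If $\psi_j$ is also active on $Q$, then $|\pi_{Q_j}-\pi_Q|\le Ch^p$ on $Q_j$. By (S4), $b_j$ is within $Ch^p$ of the $j$th coefficient of $\pi_Q$. Now (S1) gives $|f_b-\pi_Q|\le Ch^p$ on $Q$, so $\tilde\beta=f_b$ satisfies (S3).

## References

Bellec, P. C., Tsybakov, A. B. (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.

Bernardi, M., Canale, A., Stefanucci, M. (2021). Locally sparse function-on-function regression. arXiv:2109.13042.

Bühlmann, P., van de Geer, S. (2011). *Statistics for High-Dimensional Data*. Springer.

Cardot, H., Ferraty, F., Sarda, P. (2003). Spline estimators for the functional linear model. *Statistica Sinica* 13, 571–591.

Centofanti, F., Fontana, M., Lepore, A., Vantini, S. (2022). Smooth LASSO estimator for the Function-on-Function linear regression model. *Computational Statistics & Data Analysis* 176, 107556. arXiv:2007.00529.

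de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

Fan, J., Peng, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *Annals of Statistics* 32, 928–961.

Huang, J. Z., Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. arXiv:2105.06367.

James, G. M., Wang, J., Zhu, J. (2009). Functional linear regression that's interpretable. *Annals of Statistics* 37, 2083–2108.

Jia, J., Yu, B. (2010). On model selection consistency of the elastic net when $p\gg n$. *Statistica Sinica* 20, 595–611.

Lin, Z., Cao, J., Wang, L., Wang, H. (2017). Locally sparse estimator for functional linear regression models. *Journal of Computational and Graphical Statistics* 26, 306–318. arXiv:1510.08547.

Ramsay, J. O., Silverman, B. W. (2005). *Functional Data Analysis*, second edition. Springer.

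Roche, A. (2019). Variable selection and estimation in multivariate functional linear regression via the Lasso. arXiv:1903.12414.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, third edition. Cambridge University Press.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

Zhou, J., Wang, N.-Y., Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statistica Sinica* 23, 25–50.
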